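\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\RS}{\mathcal{RS}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{The Asymptotic Capacity of Private Polynomial Computation on Systematic MDS Storage in Degree at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Private Computation, a user evaluates functions of stored data while hiding the functions from the servers. We consider polynomials of degree $G\geq2$ and data held in a systematic linear $[N,K]$ MDS code, $K\geq2$, on servers of which any $T$ may collude. With $F=N-G(K-1)-T>0$, Karpuk obtained the rate $\min\{F,K\}/N$ and left open whether $F/N$ is possible. For $F>K$ we achieve the larger of $(F-1)/(N-1)$ and $F/(N+F-K)$, using suitable Reed-Solomon codes over extension fields. For $G\geq3$ we prove that no scheme on any such MDS code, linear or not, does better as the length of the data vectors grows with the block length fixed. The same holds for $G=2$ once $N$ exceeds an explicit threshold. In this limit, for every $G\geq2$, the rate $F/N$ is achievable exactly when $F\leq K$.
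\end{abstract}

\section{Introduction}

\subsection{Background and Summary of Current Results}

Private Information Retrieval \cite{chor} lets a user fetch a file while hiding which file is wanted. Private Computation (PC) \cite{sunjafar} replaces the file by a function of the data. The \emph{rate} of a PC scheme is the number of function values obtained per downloaded symbol. We study polynomials of degree at most $G$, data stored with an $[N,K]$ code, and collusion among any $T$ servers. Throughout we assume $G,K\geq2$ and $T\geq1$, and we set
\begin{equation}
E=G(K-1)+T,\qquad F=N-E\geq1.
\end{equation}

Karpuk \cite{karpuk} extended the star-product scheme of \cite{FGHK} to obtain the rate $\min\{F,K\}/N$ on systematic Reed-Solomon (RS) codes, and posed the problem of raising it to $F/N$. Raviv and Karpuk \cite{raviv} achieved $\frac FN\cdot\frac{K}{G(K-1)+1}$, and Obead et al.\ \cite{obead} improved the systematic case for $T=1$. For long data vectors, these rates stay below $K/(G(K-1)+1)$ however many servers there are. Zhu et al.\ \cite{zhu} reached $F/N$ with storage that is not systematic and whose generator matrix changes from stripe to stripe. Making their storage systematic, by reserving $K$ servers which are never queried, leaves the rate $(F-K)/(N-K)$.

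For $F>K$, we construct schemes which use a single systematic RS code and have rate
\begin{equation}\label{rstar}
R^*=\max\left\{\frac{F-1}{N-1},\ \frac{F}{N+F-K}\right\}.
\end{equation}
This exceeds both $K/N$ and $(F-K)/(N-K)$, and it tends to $1$ as $N$ grows. It is attained by suitable evaluation vectors (Theorem \ref{exact}), and approached by almost all evaluation vectors over large fields of fixed characteristic (Theorem \ref{generic}).

We then prove a converse for arbitrary queries, arbitrary decoders and all systematic linear MDS codes, in the limit of long data vectors with fixed block length (Theorem \ref{converse}). It shows that $R^*$ is the capacity if $G\geq3$, and also if $G=2$ and $(K-1)(F-K)\geq E$. For every $G\geq2$ and $F>K$ the capacity is strictly less than $F/N$, which answers the question of \cite{karpuk} in the negative. For large $N$ it equals $1-E/(N-1)$, the rate of \cite{zhu} with one server removed. The exact value for $G=2$ and $K<F<K+E/(K-1)$ is not determined here.

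Our schemes reduce PC to the repair of erasures in an RS code. Low-bandwidth repair of RS codes was developed by Guruswami and Wootters \cite{GW}, and was applied to homomorphic secret sharing by Fosli et al.\ \cite{FIKW}. RS codes with optimal repair of one or several erasures, and the use of evaluation points of distinct prime degrees, are due to Tamo, Ye and Barg \cite{TYB}. Theorem \ref{generic} uses the asymptotic alignment of Cadambe et al.\ \cite{CJM}. We prove the repair statements we need. The converse combines the Cauchy-Schwarz method of Babai, Nisan and Szegedy \cite{BNS}, a partition of the servers as in \cite{BIW}, and the copy construction of Zhang and Yeung \cite{ZY}.

\subsection{Some Coding-Theoretic Preliminaries}

Let $\K/\F$ be an extension of finite fields. For a linear code $\cC$ over $\F$, we denote its $\K$-span by $\cC_\K$. We write $[N]=\{1,\ldots,N\}$.

\subsubsection{MDS Codes}
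If $\cC$ is an $[N,K]$ MDS code, then any $K$ coordinates determine a codeword, and every set of $K-1$ coordinates is the exact zero set of some codeword.

\subsubsection{Reed-Solomon Codes}
Let $\balpha=(\alpha_1,\ldots,\alpha_N)\in\F^N$ have distinct entries. The code $\RS_k(\balpha)$ consists of the evaluations at $\balpha$ of the polynomials of degree less than $k$. With $v_n=\prod_{n'\neq n}(\alpha_n-\alpha_{n'})^{-1}$, every ${\bf c}\in\RS_{N-\ell}(\balpha)_\K$ satisfies
\begin{equation}\label{checks}
\sum_{n=1}^N\alpha_n^j\,v_n{\bf c}(n)=0,\qquad 0\leq j<\ell.
\end{equation}

\section{System Model and Problem Statement}

\subsection{Basic Definitions}

The data is a matrix ${\bf X}=[{\bf x}_1\cdots{\bf x}_K]\in\K^{M\times K}$. Its rows are encoded systematically with an $[N,K]$ linear MDS code $\cC$ over $\F$, giving ${\bf Y}=[{\bf y}_1\cdots{\bf y}_N]$. Server $n$ holds ${\bf y}_n$, and ${\bf y}_k={\bf x}_k$ for $k\in[K]$.

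Let $\cP_G$ be the space of polynomials in $\F[X_1,\ldots,X_M]$ of degree at most $G$ without constant term. The user holds $\phi_1,\ldots,\phi_B\in\cP_G$, which are independent and uniform, and wants all $KB$ values $\phi_b({\bf x}_k)$. We call $B$ the \emph{block length}.

\begin{definition}
In a \emph{$T$-PC scheme}, the user sends $d_n$ functions $\K^M\to\K$ to server $n$. These \emph{queries} are chosen at random, independently of ${\bf X}$, and the server returns their values at ${\bf y}_n$. We require that:
\begin{enumerate}
\item for every ${\bf X}$, the values $\phi_b({\bf x}_k)$ are determined by the responses, the queries and the $\phi_b$;
\item the queries $\rho_\cT$ sent to any set $\cT$ of $T$ servers are independent of $(\phi_1,\ldots,\phi_B)$.
\end{enumerate}
The \emph{rate} is $R=KB/D$, where $D=\sum_nd_n$.
\end{definition}

\begin{definition}
A rate is \emph{achievable} on $\cC$ if there are $B,d_1,\ldots,d_N$ giving this rate for which $T$-PC schemes exist for infinitely many $M$. The field $\K$ may depend on $M$. The \emph{asymptotic capacity} $C$ is the supremum of the achievable rates over all $\F$ and all systematic linear $[N,K]$ MDS codes.
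\end{definition}

\subsection{Comparison with Other Private Computation Models}

This is the model of \cite{karpuk} with the largest possible query space, except that we count the symbols actually downloaded and so allow unequal $d_n$. We return to equal $d_n$ after Theorem \ref{capacity}. Some restriction on $B$ is needed in any converse, because downloading all of ${\bf X}$ has rate $B/M$. Our schemes work for every $M$ and $\K$, and are private for every distribution of the $\phi_b$.

\section{$T$-Private Computation by Erasure Repair}

In this section $F>K$ and $\cC=\RS_K(\balpha)$. Thus ${\bf y}_n={\bf u}(\alpha_n)$ for a vector ${\bf u}(z)$ of polynomials of degree less than $K$, and $\psi({\bf u}(z))$ has degree at most $G(K-1)$ for all $\psi\in\cP_G$.

\subsection{Scheme Construction}

We first give two ways of placing the desired values behind erasures in RS codewords. Below, the $\psi_{b,t}$ are independent and uniform on $\cP_G$.

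\subsubsection{Scheme A}
There is one iteration for each $k\in[K]$, with fresh $\psi_{b,t}$. Following Shamir \cite{shamir}, put
\begin{equation}
\eta_{b,n}=\phi_b+\sum_{t=1}^T(\alpha_n-\alpha_k)^t\psi_{b,t}
\end{equation}
and ${\bf c}_b(n)=\eta_{b,n}({\bf y}_n)$. Then ${\bf c}_b\in\RS_{E+1}(\balpha)_\K$ and ${\bf c}_b(k)=\phi_b({\bf x}_k)$. Server $k$ is not contacted in this iteration. The user must recover the symbols of the ${\bf c}_b$ in $\cH=\{k\}$, and the code has redundancy $\ell=F-1$.

\subsubsection{Scheme B}
There is a single iteration. As in \cite{karpuk}, put
\begin{equation}\label{masks}
\eta_{b,n}=\sum_{t=1}^T\alpha_n^{t-1}\psi_{b,t}
\end{equation}
and ${\bf c}_b(n)=\eta_{b,n}({\bf y}_n)$, so that ${\bf c}_b\in\RS_E(\balpha)_\K$. Each server $k\in[K]$ receives the $B$ queries $\eta_{b,k}+\phi_b$ and returns ${\bf c}_b(k)+\phi_b({\bf x}_k)$. The user must recover the symbols of the ${\bf c}_b$ in $\cH=[K]$, and the code has redundancy $\ell=F$.

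\subsubsection{The Repair Step}
In both schemes $h=|\cH|$ is less than $\ell$. Choose a power $q$ of the characteristic, and a matrix $\Gamma=(\gamma_{ib})\in\F^{U\times B}$ with $U\ell=hB$. Write
\begin{equation}\label{frob}
\alpha_{n,b}=\alpha_n^{q^{b-1}},\qquad w_{n,b}=(v_n{\bf c}_b(n))^{q^{b-1}}.
\end{equation}
We raise (\ref{checks}) for ${\bf c}_b$ to the power $q^{b-1}$, multiply by $\gamma_{ib}$, and sum over $b$. For $i\in[U]$ and $0\leq j<\ell$ this gives
\begin{equation}\label{system}
\sum_{k\in\cH}\sum_b\gamma_{ib}\alpha_{k,b}^jw_{k,b}=-\sum_{n\notin\cH}\sum_b\gamma_{ib}\alpha_{n,b}^jw_{n,b}.
\end{equation}
For $n\notin\cH$, let $\mathcal V_n\subseteq\F^B$ be the span of the vectors $(\gamma_{ib}\alpha_{n,b}^j)_b$. For each $\lambda$ in a fixed basis of $\mathcal V_n$, server $n$ receives the query
\begin{equation}
\sum_b\lambda_b\,(v_n\eta_{b,n})^{q^{b-1}}
\end{equation}
and returns $\sum_b\lambda_bw_{n,b}$. These responses determine the right side of (\ref{system}). The left side is a square linear system in the $w_{k,b}$, with matrix
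\begin{equation}
{\bf M}=\big(\gamma_{ib}\alpha_{k,b}^j\big)_{(i,j),(k,b)}.
\end{equation}
If $\det{\bf M}\neq0$, the user solves for the $w_{k,b}$. Since $x\mapsto x^q$ is a bijection of $\K$, this yields the ${\bf c}_b(k)$ for $k\in\cH$, and hence the desired values.

\subsection{Proofs of Correctness and $T$-Privacy}

\begin{lemma}\label{det}
Let $\Gamma$ be a $U\times B$ matrix over any field in which every $U$ columns are independent, and let $h\leq\ell$ and $U\ell=hB$. If the $\alpha_{k,b}$, $k\in\cH$, are regarded as independent indeterminates, then $\det{\bf M}$ is a non-zero polynomial.
\end{lemma}
\begin{IEEEproof}
List the $U\ell$ pairs $(b,k)$ lexicographically, and assign values to the $\alpha_{k,b}$ by cycling through $\ell$ distinct elements of an extension field. Each value $\omega$ is used $U$ times, and never twice for the same $b$ because $h\leq\ell$. The corresponding column of ${\bf M}$ is $\gamma_b\otimes(1,\omega,\ldots,\omega^{\ell-1})$, where $\gamma_b$ is column $b$ of $\Gamma$. The $\ell$ Vandermonde vectors are independent, and so are the $U$ vectors $\gamma_b$ attached to each of them. Hence ${\bf M}$ is invertible.
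\end{IEEEproof}

\begin{theorem}\label{exact}
Let $F>K$. Schemes A and B are $T$-private. In every characteristic there is a systematic RS code on which Scheme A is correct with rate $(F-1)/(N-1)$, and one on which Scheme B is correct with rate $F/(N+F-K)$.
\end{theorem}
\begin{IEEEproof}
In Scheme A, the matrix $((\alpha_n-\alpha_k)^t)_{n,t}$ is invertible for any $T$ servers other than $k$. In Scheme B, so is $(\alpha_n^{t-1})_{n,t}$ for any $T$ servers. For every value of the $\phi_b$, the polynomials $\eta_{b,n}$ of the servers contacted in a colluding set are therefore independent and uniform. This remains true after adding $\phi_b$ to some of them. The queries are fixed functions of these polynomials, and the iterations use independent randomness. This proves privacy.

Now fix a prime power $q_0\geq N$, and choose distinct $\alpha_{K+1},\ldots,\alpha_N\in\F_{q_0}$.

For Scheme A, take distinct primes $m_1,\ldots,m_K\geq F-1$ with product $m$. Let $\F=\F_{q_0^m}$, and choose $\alpha_k\in\F_{q_0^{m_k}}\setminus\F_{q_0}$. Take $U=1$, $B=F-1$ and $\Gamma=[1\cdots1]$. In iteration $k$ use $q=q_0^{m/m_k}$. The map $x\mapsto x^q$ fixes $\alpha_n$ for all $n\neq k$, so $\dim\mathcal V_n=1$. The orbit of $\alpha_k$ has $m_k\geq B$ elements, so ${\bf M}$ is an invertible Vandermonde matrix. Each iteration yields $F-1$ values from $N-1$ responses.

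For Scheme B, take $q=q_0$, $U=K$ and $B=F$, and let $\Gamma$ generate an $[F,K]$ RS code over $\F_q$. The polynomial of Lemma \ref{det} has degree at most $F-1<q$ in each $\alpha_{k,b}$. By uniqueness of base-$q$ expansions, the substitution (\ref{frob}) sends distinct monomials to distinct monomials. We obtain a non-zero polynomial in $\alpha_1,\ldots,\alpha_K$ of degree less than $q^F$ in each variable. We choose these points in $\F=\F_{q^F}$ so that it does not vanish.

The chosen points are distinct, since otherwise ${\bf M}$ would have equal columns. They lie outside $\F_q$, since $\alpha_k\in\F_q$ would put the $F>K$ columns $(k,b)$ in a space of dimension $K$. Thus $\balpha$ is an evaluation vector. For $n>K$ we have $\alpha_{n,b}=\alpha_n$, so $\dim\mathcal V_n=K$. The user obtains $KF$ values from $KF+(N-K)K$ responses.
\end{IEEEproof}

\begin{example}
Let $K=G=2$, $T=1$ and $N=8$, so that $F=5$. With $q_0=8$, $m_1=5$ and $m_2=7$, Scheme A computes $8$ values from $14$ responses. The rate is $4/7$, against $1/4$ in \cite{karpuk} and $5/12$ in \cite{raviv}. It is optimal by Theorem \ref{capacity} below.
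\end{example}

\subsection{Other Evaluation Vectors}

The special choice of $\balpha$ is only needed to attain $R^*$ exactly.

\begin{theorem}\label{generic}
Let $F>K$, let $p$ be a prime, and let $\epsilon>0$. As $m\to\infty$, the fraction of evaluation vectors over $\F_{p^m}$ for which a rate of at least $R^*-\epsilon$ is achievable tends to $1$.
\end{theorem}
\begin{IEEEproof}
Let $t$ be a multiple of $K$, and put $U=t^{N-h}$ and $B=U\ell/h$. Index the rows of $\Gamma$ by the vectors $e=(e_n)_{n\notin\cH}$ with $0\leq e_n<t$, and set
\begin{equation}
\gamma_{eb}=\prod_{n\notin\cH}\alpha_{n,b}^{e_n}.
\end{equation}
Multiplication by $\alpha_{n,b}^j$ only raises the exponent $e_n$, so
\begin{equation}
\dim\mathcal V_n\leq(t+\ell-1)t^{N-h-1}\leq(1+N/t)U.
\end{equation}
The better of the two schemes thus has rate at least $R^*/(1+N/t)$. We fix $t$ so that this is at least $R^*-\epsilon$.

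For correctness, first regard all the $\alpha_{n,b}$ as indeterminates over $\F_p$. Every maximal minor of $\Gamma$ is non-zero, because the terms of its expansion are distinct monomials. By Lemma \ref{det}, $\det{\bf M}$ is a non-zero polynomial. Its degree in each variable is at most $\max\{h(t-1),\ell-1\}<Nt$. Take a power $q\geq Nt$ of $p$. As before, (\ref{frob}) turns $\det{\bf M}$ into a non-zero polynomial in $\alpha_1,\ldots,\alpha_N$, and this polynomial does not depend on $m$. By the Schwartz-Zippel Lemma it vanishes on a fraction $O(p^{-m})$ of all vectors. A union bound over the $K+1$ sets $\cH$ finishes the proof.
\end{IEEEproof}

A smaller gain over \cite{karpuk} is available for every $\balpha$. It comes from mixing direct reading with interpolation, as is done for $T=1$ in \cite{obead}.

\begin{proposition}\label{mix}
Let $F>K$ and $L=G(K-1)+1$. The rate $K(L+F-K)/(LN)$ is achievable on every systematic RS code.
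\end{proposition}
\begin{IEEEproof}
Take $B=L+F-K$, and number the non-systematic servers modulo $N-K$. In iteration $s\in[L]$, start from one fresh set of masks as in (\ref{masks}). Add $\phi_s$ to the masks of the systematic servers. For $j\in[F-K]$, add $\phi_{L+j}$ to the mask of non-systematic server $s+j$. These servers are distinct because $N-K\geq F-K$. Privacy follows as for Scheme B.

The responses differ from a word of $\RS_E(\balpha)_\K$ only in $F$ known positions, so the user learns the differences. This gives every $\phi_s({\bf x}_k)$ with $s\in[L]$. Since $N-K\geq L$, it also gives $L$ distinct evaluations of each $\phi_{L+j}({\bf u}(z))$, which determine that polynomial.
\end{IEEEproof}

\section{Upper Bounds for Systematically Encoded Data}

Now $\cC$ is any systematic linear MDS code, and we consider arbitrary $T$-PC schemes with fixed $B,d_1,\ldots,d_N$. The idea is that a scheme close to rate $F/N$ has almost no spare download. The response of a non-systematic server can then be predicted from a second database which agrees with the true one at that server. We show that such predictions reveal almost nothing about the desired values, which must therefore come mostly from the $K$ systematic servers.

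Let $\kappa=|\K|$, and take logarithms to base $\kappa$. Let $\Theta$ consist of the $\phi_b$ and all the queries. For an encoded matrix ${\bf Y}$, write $A_n({\bf Y})\in\K^{d_n}$ for the responses of server $n$, and
\begin{equation}
\Phi_k({\bf Y})=(\phi_b({\bf y}_k))_{b\in[B]},\qquad\Phi=(\Phi_1,\ldots,\Phi_K).
\end{equation}
Terms $o(1)$ tend to zero as $M\to\infty$, uniformly in $\K$ and in the scheme. We put $J=(G-1)(K-1)$, so that $E=(K+T-1)+J$.

\subsection{An Independence Lemma}

Fix a non-trivial additive character $\chi$ of $\K$, and write $\Delta_uP(\omega)=P(\omega+u)-P(\omega)$. The following inequality is the standard one underlying \cite{BNS}.

\begin{lemma}\label{cs}
Let $\Omega$ be a finite abelian group with subgroups $\mathcal U_1,\ldots,\mathcal U_G$, and let $P:\Omega\to\K$. Suppose that $f_g:\Omega\to\mathbb C$ is invariant under translation by $\mathcal U_g$ and that $|f_g|\leq1$. Then, for uniform $\omega\in\Omega$ and $u_g\in\mathcal U_g$,
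\[
\Big|\Ex\,\chi(P(\omega))\prod_gf_g(\omega)\Big|^{2^G}\leq\Ex\,\chi(\Delta_{u_1}\cdots\Delta_{u_G}P(\omega)).
\]
\end{lemma}
\begin{IEEEproof}
Put $f=\chi(P)\prod_{g<G}f_g$. By invariance of $f_G$ and the Cauchy-Schwarz inequality,
\[
|\Ex f_Gf|^2\leq\Ex_\omega|\Ex_{u_G}f(\omega+u_G)|^2=\Ex_{u_G}\Ex_\omega f(\omega+u_G)\overline{f(\omega)}.
\]
For $G=1$ this is the claim. For $G>1$, the inner average has the original form, with $G-1$ subgroups and with $\Delta_{u_G}P$ in place of $P$. Apply Jensen's inequality and induction.
\end{IEEEproof}

We apply this to several databases at once. Fix
\begin{itemize}
\item a set $\cZ$ of $K+T-1$ servers;
\item sets $\cR_0,\ldots,\cR_r$ of $J$ servers each, all disjoint from $\cZ$;
\item servers $n_i\notin\cR_0\cup\cR_i$, for $1\leq i\leq r$.
\end{itemize}
Let $\Omega$ be the $\K$-vector space of tuples $({\bf Y}^0,\ldots,{\bf Y}^r)$ of encoded matrices such that ${\bf y}^i_{n_i}={\bf y}^0_{n_i}$ for $1\leq i\leq r$. Draw a uniform element of $\Omega$, independently of $\Theta$. Each ${\bf Y}^i$ is then a uniform encoded matrix. Let $W$ be the collection, for $0\leq i\leq r$, of
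\[
A_n({\bf Y}^i),\ n\in\cZ\cup\cR_i,\quad\text{and}\quad\Phi_k({\bf Y}^i),\ k\in\cR_i\cap[K].
\]

\begin{lemma}\label{indep}
For each $k\in[K]$, let $i_k$ be an index with $k\notin\cR_{i_k}$. Then
\[
H\big(\Phi_1({\bf Y}^{i_1}),\ldots,\Phi_K({\bf Y}^{i_K})\mid W,\Theta\big)\geq KB-o(1).
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a change of coordinates.} Choose distinct $m_1,\ldots,m_K\in\cZ$, and let ${\bf e}_l\in\cC$ have zero set $\{m_{l'}:l'\neq l\}$. The ${\bf e}_l$ form a basis of $\cC$, so the matrix $({\bf e}_l(k))_{l,k\in[K]}$ is invertible.

Split each $\cR_i$ into $G-1$ sets of size $K-1$, and let ${\bf c}_{i,2},\ldots,{\bf c}_{i,G}\in\cC$ have these zero sets. As $n_i\notin\cR_0\cup\cR_i$, we can scale these codewords so that ${\bf c}_{i,g}(n_i)={\bf c}_{0,g}(n_i)$ for $i\geq1$. The scalar $\pi_k=\prod_{g=2}^G{\bf c}_{i_k,g}(k)$ is non-zero, since $k\notin\cR_{i_k}$. The equations
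\begin{equation}\label{xi}
\Phi_k({\bf Y}^{i_k})=\pi_k\sum_{l=1}^K{\bf e}_l(k)\,\Xi_l,\qquad k\in[K],
\end{equation}
thus define an invertible linear change of variables to $\Xi_1,\ldots,\Xi_K\in\K^B$. Fix $l$, and let $\Xi'=(\Xi_{l'})_{l'\neq l}$. By the chain rule it suffices to prove that
\begin{equation}\label{goal}
H(\Xi_l\mid\Xi',W,\Theta)\geq B-o(1).
\end{equation}

\emph{Step 2: translations.} Put ${\bf c}_{i,1}={\bf e}_l$ for all $i$. For a column vector ${\bf a}\in\K^M$ and $g\in[G]$, the tuple of rank-one matrices
\[
\delta_g({\bf a})=({\bf a}\,{\bf c}_{0,g},\ldots,{\bf a}\,{\bf c}_{r,g})
\]
lies in $\Omega$. Let $\cT=\cZ\setminus\{m_{l'}:l'\neq l\}$, a set of $T$ servers. For each $i$, the set $\cZ\cup\cR_i$ is the disjoint union of $\cT$ and the zero sets of ${\bf c}_{i,1},\ldots,{\bf c}_{i,G}$. Each entry of $W$ involves the contents of one server in one database, so we may split $W=(W_0,W_1,\ldots,W_G)$ accordingly. Here $W_0$ consists of responses of $\cT$, and depends on $\Theta$ only through $\rho_\cT$. For $g\geq1$, the part $W_g$ is invariant under translation by every $\delta_g({\bf a})$.

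For $\phi\in\cP_G$, the difference $\Delta_{{\bf a}_1}\cdots\Delta_{{\bf a}_G}\phi$ is a constant $\tilde\phi({\bf a}_1,\ldots,{\bf a}_G)$, which is $\K$-linear in each ${\bf a}_g$. Put $\partial=\Delta_{\delta_1({\bf a}_1)}\cdots\Delta_{\delta_G({\bf a}_G)}$. Applying $\partial$ to the left side of (\ref{xi}) gives $\pi_k{\bf e}_l(k)(\tilde\phi_b({\bf a}_1,\ldots,{\bf a}_G))_b$. Hence
\begin{equation}\label{deriv}
\partial\,\Xi_l=(\tilde\phi_b({\bf a}_1,\ldots,{\bf a}_G))_b,\qquad\partial\,\Xi'=0.
\end{equation}

\emph{Step 3: using privacy.} Fix $t\geq1$. Let $\boldsymbol\Theta$ consist of $t$ copies of $\Theta$ which share $\rho_\cT$, are conditionally independent given $\rho_\cT$, and are independent of the data. By privacy, their desired polynomials, which we list as $\phi_1,\ldots,\phi_{tB}$, are independent and uniform.

Let $\boldsymbol\Xi\in\K^{tB}$ collect the $t$ versions of $\Xi_l$, and let ${\bf V}$ collect the $t$ versions of $(\Xi',W_1,\ldots,W_G)$. Then ${\bf V}$ takes values in $\K^\nu$, for some $\nu$ independent of $M$ and $\K$. All the copies have the same $W_0$, and $H(W_0)\leq(r+1)D$. Therefore
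\begin{equation}\label{copies}
H(\boldsymbol\Xi\mid{\bf V},\boldsymbol\Theta)\leq(r+1)D+t\,H(\Xi_l\mid\Xi',W,\Theta).
\end{equation}

\emph{Step 4: estimating the left side.} Let $\beta=1-(1-1/\kappa)^{G-1}$. Since $\beta<1$ and $\beta\leq(G-1)/\kappa$, there is a $c>0$, depending only on $G$, such that $\beta\leq\kappa^{-c}$ for all $\kappa\geq2$. Fix an integer $w\geq2^G(\nu+tB)/c$.

Call $\boldsymbol\Theta$ \emph{good} if there are $tBwG$ distinct variables, labelled $X_{b,j,g}$, such that setting all other variables to zero turns each $\phi_b$ into
\[
\sum_{j=1}^wX_{b,j,1}\cdots X_{b,j,G}.
\]
A given labelled set of variables has this property with a positive probability that depends on neither $M$ nor $\K$. Disjoint sets involve disjoint coefficients, and so give independent events. Thus $\boldsymbol\Theta$ is good with probability $1-o(1)$.

Condition on a good $\boldsymbol\Theta$. Let ${\bf a}_g$ be uniform among the vectors supported on the coordinates $(b,j,g)$, for all $b$ and $j$, and let $\mathcal U_g$ be the group of all the resulting $\delta_g({\bf a}_g)$. Evaluating the difference at the origin gives
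\[
\tilde\phi_b({\bf a}_1,\ldots,{\bf a}_G)=\sum_{j=1}^w\prod_{g=1}^G{\bf a}_g(b,j,g).
\]
If $\xi$ is a product of $G$ independent uniform elements of $\K$, then $\Ex\chi(\mu\xi)=\beta$ for all $\mu\neq0$. By (\ref{deriv}), every non-zero $\lambda\in\K^{tB}$ therefore satisfies $\Ex\chi(\partial(\lambda\cdot\boldsymbol\Xi))\leq\beta^w$.

For ${\bf v}\in\K^\nu$, the indicator $1_{{\bf V}={\bf v}}$ is a product of $G+1$ factors. One factor specifies the copies of $\Xi'$. It is an average of functions $\chi(P')$, where $P'$ is affine in these copies and so $\partial P'=0$. The other factors specify the copies of $W_g$ for $g\in[G]$, and are $\mathcal U_g$-invariant. Lemma \ref{cs}, applied with $P=\lambda\cdot\boldsymbol\Xi+P'$, gives
\[
\big|\Ex\,1_{{\bf V}={\bf v}}\,\chi(\lambda\cdot\boldsymbol\Xi)\big|\leq\beta^{w/2^G}\leq\kappa^{-\nu-tB}.
\]
By Fourier inversion, for all $\boldsymbol\xi$ and ${\bf v}$,
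\[
\Pr(\boldsymbol\Xi=\boldsymbol\xi,{\bf V}={\bf v})\leq\kappa^{-tB}\Pr({\bf V}={\bf v})+\kappa^{-\nu-tB}.
\]
It follows that $\Ex\max_{\boldsymbol\xi}\Pr(\boldsymbol\Xi=\boldsymbol\xi\mid{\bf V})\leq2\kappa^{-tB}$. Entropy is at least min-entropy, so by Jensen's inequality the entropy of $\boldsymbol\Xi$ given ${\bf V}$ is at least $tB-1$ for each good $\boldsymbol\Theta$.

Substituting into (\ref{copies}), we find
\[
H(\Xi_l\mid\Xi',W,\Theta)\geq B-\frac{1+(r+1)D}{t}-o(1).
\]
Since $t$ was arbitrary, (\ref{goal}) follows.
\end{IEEEproof}

\subsection{Proof of the Converse}

For $F>K$, define
\begin{equation}
\theta=\begin{cases}F-K&\text{if }G\geq3,\\(F-K)(K-1)/(F-1)&\text{if }G=2.\end{cases}
\end{equation}

\begin{theorem}\label{converse}
Every rate $R$ achievable on a systematic linear MDS code satisfies $R\leq F/N$. If $F>K$, then
\begin{equation}\label{upper}
R\leq\max\left\{\frac{F-1}{N-1},\ \frac{F}{N+\theta}\right\}<\frac FN.
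\end{equation}
\end{theorem}
\begin{IEEEproof}
All entropies in this proof are conditioned on $\Theta$.

\emph{Step 1: spare download.} For a set $\cS$ of $E$ servers, put
\[
\ex(\cS)=\sum_{n\notin\cS}d_n-KB.
\]
Write $\cS=\cZ\cup\cR_0$ with $\cS\cap[K]\subseteq\cZ$, which is possible because $|\cZ|\geq K$. Lemma \ref{indep} with $r=0$ shows that $H(\Phi\mid A_\cS)\geq KB-o(1)$ for a uniform encoded matrix. The responses determine $\Phi$, so for $n\notin\cS$,
\[
H(\Phi\mid A_\cS)+H(A_n\mid A_\cS,\Phi)\leq H(A_{[N]}\mid A_\cS)\leq\sum_{n'\notin\cS}d_{n'}.
\]
We conclude that
\begin{equation}\label{spare}
H(A_n\mid A_\cS,\Phi)\leq\ex(\cS)+o(1).
\end{equation}
In particular $\ex(\cS)\geq0$, and averaging over $\cS$ gives $R\leq F/N$.

From now on let $F>K$. Let $\sigma=d_1+\cdots+d_K$, and let $d$ be the mean of $d_{K+1},\ldots,d_N$. Define
\[
x=KB-(F-1)d,\qquad y=\sigma+(F-K)d-KB.
\]
Averaging $\ex(\cS)\geq0$ over all $\cS\supseteq[K]$ gives $x\leq d$. Averaging it over all $\cS$ disjoint from $[K]$ gives $y\geq0$. We will show that
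\begin{equation}\label{key}
y\geq\theta x.
\end{equation}

Partition the non-systematic servers into sets $\cZ$, $\cR_0$ and $\cN$, of sizes $K+T-1$, $J$ and $F-K$. In Steps 2 and 3 we choose further databases ${\bf Y}^i$, each agreeing with ${\bf Y}^0$ at one server of $\cN$. For any such choice, Lemma \ref{indep} with all $i_k=0$ gives $H(\Phi({\bf Y}^0)\mid W)\geq KB-o(1)$. Now $W$ contains the responses of $\cZ\cup\cR_0$ on ${\bf Y}^0$, and the remaining responses come from $[K]\cup\cN$. Hence
\begin{equation}\label{base}
KB\leq\sigma+\sum_{n\in\cN}H(A_n({\bf Y}^0)\mid W)+o(1).
\end{equation}

\emph{Step 2: the case $G\geq3$.} Here $J\geq2K-2\geq K$, so we can choose a set $\cR$ of size $J$ with $[K]\subseteq\cR\subseteq[K]\cup\cR_0$. For each $n\in\cN$, introduce one database ${\bf Y}^i$ with $n_i=n$ and $\cR_i=\cR$. Then $A_n({\bf Y}^0)=A_n({\bf Y}^i)$, and $W$ contains both $A_{\cZ\cup\cR}({\bf Y}^i)$ and $\Phi({\bf Y}^i)$. Applying (\ref{spare}) to ${\bf Y}^i$ gives
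\[
H(A_n({\bf Y}^0)\mid W)\leq\ex(\cZ\cup\cR)+o(1).
\]
We insert this into (\ref{base}), let $M\to\infty$, and average over all permutations of the non-systematic servers. The complement of $\cZ\cup\cR$ consists of $F$ non-systematic servers, so the average of $\ex(\cZ\cup\cR)$ is $Fd-KB=d-x$. Thus
\[
KB\leq\sigma+(F-K)(d-x),
\]
which is (\ref{key}).

\emph{Step 3: the case $G=2$.} Here $J=K-1$. For each $n\in\cN$ and $k\in[K]$, introduce a database ${\bf Y}^{n,k}$ which agrees with ${\bf Y}^0$ at server $n$, with associated set $\cR_{n,k}=[K]\setminus\{k\}$. Let $\cS_k=\cZ\cup([K]\setminus\{k\})$.

Fix $n$, and abbreviate $A=A_n({\bf Y}^0)$, $\Psi_k=\Phi_k({\bf Y}^{n,k})$ and $\Psi=(\Psi_1,\ldots,\Psi_K)$. The pair $(W,\Psi_k)$ contains $A_{\cS_k}({\bf Y}^{n,k})$ and $\Phi({\bf Y}^{n,k})$, so (\ref{spare}) gives
\[
H(A\mid W,\Psi_k)\leq\ex(\cS_k)+o(1).
\]
Lemma \ref{indep} gives $H(\Psi\mid W)\geq KB-o(1)$, while $H(\Psi_k\mid W)\leq B$. Therefore
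\begin{align*}
H(A\mid W)&\geq H(\Psi\mid W)-H(\Psi\mid W,A)\\
&\geq\sum_kI(A;\Psi_k\mid W)-o(1)\\
&\geq K\,H(A\mid W)-\sum_k\ex(\cS_k)-o(1).
\end{align*}
That is, $(K-1)H(A\mid W)\leq\sum_k\ex(\cS_k)+o(1)$.

The complement of $\cS_k$ consists of server $k$ and $F-1$ non-systematic servers. Averaged over permutations as before, $\sum_k\ex(\cS_k)$ becomes $\sigma-Kx=(K-1)(d-x)+y$. So (\ref{base}) yields
\[
KB\leq\sigma+(F-K)\Big(d-x+\frac{y}{K-1}\Big),
\]
which rearranges to (\ref{key}).

\emph{Step 4: the rate.} By the definitions of $x$ and $y$,
\[
R=\frac{(F-1)d+x}{(N-1)d+x+y}.
\]
If $x\leq0$, then $y\geq0$ gives $R\leq(F-1)/(N-1)$. If $0<x\leq d$, then (\ref{key}) gives
\[
R\leq\frac{(F-1)(d-x)+Fx}{(N-1)(d-x)+(N+\theta)x},
\]
and this lies between the two fractions in (\ref{upper}).
\end{IEEEproof}

\subsection{The Asymptotic Capacity}

\begin{theorem}\label{capacity}
If $F\leq K$, then $C=F/N$. If $F>K$, then $R^*\leq C<F/N$. If moreover $G\geq3$, or $G=2$ and $(K-1)(F-K)\geq E$, then
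\[
C=\max\left\{\frac{F-1}{N-1},\ \frac{F}{N+F-K}\right\}.
\]
\end{theorem}
\begin{IEEEproof}
For $F\leq K$, the rate $F/N$ is achieved on every systematic RS code by \cite[Theorem 3]{karpuk}, and Theorem \ref{converse} matches it. For $F>K$, Theorems \ref{exact} and \ref{converse} give $R^*\leq C<F/N$. When $G\geq3$, the bound (\ref{upper}) equals $R^*$. When $G=2$, the hypothesis says that $(F-1)\theta\geq N-F$. This is equivalent to $F/(N+\theta)\leq(F-1)/(N-1)$, so the bound (\ref{upper}) is again at most $R^*$.
\end{IEEEproof}

Suppose that $F>K$ and that all $d_n$ must be equal, as in \cite{karpuk}. Padding Scheme A then gives the rate $(F-1)/N$. In the converse we have $y=d-x$, so (\ref{key}) bounds every achievable rate by $(F-1+\frac1{1+\theta})/N$, which is again less than $F/N$.

\begin{example}\label{quad}
Some extra hypothesis is necessary when $G=2$. For $K=2$, $T=1$ and $N=6$ we have $R^*=3/7$, whereas Proposition \ref{mix} achieves $4/9$.
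\end{example}

\section{Conclusions and Future Work}

We have determined the asymptotic capacity of $T$-private polynomial computation on systematic linear MDS storage with $K\geq2$ and $F\geq1$, for every degree $G\geq3$. When $F>K$, it is attained by repairing either one erasure or $K$ erasures in an RS code, and it lies strictly between the rate of \cite{karpuk} and the non-systematic rate of \cite{zhu}.

For $G=2$, the range $K<F<K+E/(K-1)$ remains open, and Example \ref{quad} shows that the answer there can differ from $R^*$. Our optimal schemes use large extension fields, and we do not know the best rate on a prescribed code, for instance an RS code over a prime field. Finally, our converse keeps the block length fixed, and it would be useful to know how fast $B$ may grow with $M$ before higher rates appear.

\end{document}
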